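\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{One Short Proof of the $3/2$ Bound for Stable Ride-Sharing in Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Commuters who choose their own ride-sharing partners may spend more in total than a central planner would. For rides with at most two commuters, Chau, Shen and Zhou bound the cost of any stable assignment by $3/2$ times the optimum under equal, egalitarian, proportional and segment-based cost-sharing. They give a separate calculation for each mechanism. This paper proves all four bounds by one short argument. Each mechanism charges a commuter at least half the cost of riding alone, and each ride of the optimum carries at most one commuter who pays more in the stable assignment. Since a shared ride costs at least as much as either standalone ride, the bound follows. The proof is self-contained, and it applies to every budget-balanced mechanism for pairs with the same half-fare property.
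\end{abstract}

\section{Introduction}

Two commuters with similar trips can save money by hiring one vehicle. When they arrange this themselves, each looks at her own payment, and the resulting pairs need not minimize the total fare. The main result of Chau, Shen and Zhou \cite[Theorems~1--4]{CSZ} is that, under four common ways of splitting a fare between two commuters, the excess is at most $50\%$. We give a simpler proof of this result. It takes one observation from each of the three elements of the problem.

\subsection{Fair Cost-Sharing Mechanisms}

A fare can be split equally, so as to equalize savings, in proportion to standalone costs, or segment by segment. All four rules have a \emph{half-fare property}: nobody pays less than half of her standalone cost. Apart from the payments adding up to the fare, this is all that we use about them.

\subsection{Stable Matching}

In a stable assignment, nobody pays more than her standalone cost. Hence a commuter who is worse off than in the social optimum loses at most half of that cost. Moreover, two such commuters cannot be partners in the optimum, since they would leave their current rides and join each other.

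\subsection{Social Optimality}

Each ride of the optimum therefore accounts for at most one loss, of at most half its fare. Adding up the losses gives the ratio $3/2$.

\medskip

{\em Outline:} Sec.~\ref{sec:related} describes earlier proofs and what we take from them. Secs.~\ref{sec:model}--\ref{sec:mechanism} recall the definitions. Sec.~\ref{sec:bound} contains the whole proof, followed by an example in which the bound is attained.

\section{Related Work}\label{sec:related}

The model and the four bounds are from \cite{CSZ}. The proofs there take a stable pair together with its two partners in the optimum. For each mechanism, they derive a chain of inequalities on these four commuters, and then sum over such groups. The groups can overlap, and one step asks more of stability than it provides (see the end of Sec.~\ref{sec:bound}). Our proof needs neither the groups nor that step.

The authors of \cite{CSZ} present their proofs as a simplification, for pairs, of general results on coalition formation \cite{CE,CEZ,CXBE}. For coalitions of size at most $K$, Chau and Elbassioni \cite[Lemma~1]{CE} apply stability inside each coalition of the optimum, which reduces the problem to a maximization over chains of subsets. They then analyze the mechanisms separately. They obtain $1+\frac12+\dots+\frac1K$ for equal sharing, $\log K+2$ for proportional sharing, and $O(\sqrt K\log K)$ for egalitarian sharing, later improved to $O(\log K)$ in \cite{CEZ}. They also obtain a logarithmic bound for usage-based sharing, under conditions that cover taxi rides.

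Other work measures savings instead of costs. When partners receive equal rewards, a stable matching achieves at least half the optimal reward \cite{ADN,ABH}. Together with the conversion from savings to costs in \cite[Theorem~1]{CEZ}, this gives another route to $3/2$ for the egalitarian mechanism.

We borrow two ideas. Applying stability to each ride of the optimum is the case $K=2$ of the argument in \cite[Lemma~1]{CE}, and for equal sharing alone our proof is essentially theirs. The half-fare inequality appears, for the segment-based mechanism, within the proof of \cite[Theorem~4]{CSZ}. Our contribution is to observe that this inequality holds for all four mechanisms and can replace their separate analyses. No result from these papers is assumed below.

\section{Model and Notations}\label{sec:model}

We use the model of \cite{CSZ}. There is a finite set ${\cal N}$ of commuters on a road network. Each has a source, a destination, an earliest departure time and a latest arrival time.

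\subsection{Sharable Rides}

A ride is a timed route through the network. It has a non-negative cost, and no portion of it costs more than the whole. A ride \emph{serves} $i$ if it takes $i$ from her source to her destination within her time window. The \emph{standalone cost} $c_i$ is the least cost of a ride serving $i$.

A ride is \emph{sharable} by $i$ and $j$ if it serves both. We allow any order of pick-ups and drop-offs, including ties. A pair that shares takes a cheapest such ride, running from the first pick-up to the last drop-off, at cost $c_{i,j}$. Let $\ell_i$ be the cost of the portion of this ride with $i$ on board. That portion serves $i$, so
\begin{equation}\label{eq:mono}
c_i\le \ell_i\le c_{i,j}.
\end{equation}

\subsection{Matching for Ride-Sharing}

Let ${\cal E}$ consist of all singletons $\{i\}$ and all pairs $\{i,j\}$ that have a sharable ride. We identify each $e\in{\cal E}$ with its ride, whose cost $c(e)$ is $c_i$ or $c_{i,j}$, respectively.

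\begin{definition}({\bf Feasible and Optimal Assignments})
A \emph{feasible assignment} is a partition ${\cal M}\subseteq{\cal E}$ of ${\cal N}$. Its social cost is $c({\cal M})=\sum_{e\in{\cal M}}c(e)$. A \emph{social optimum} ${\cal M}^\ast$ is a feasible assignment of least social cost.
\end{definition}

\section{Decentralized Ride-Sharing Mechanisms}\label{sec:mechanism}

\subsection{Fair Cost-Sharing Mechanisms}

A mechanism specifies a payment $p_i(e)$ for each $e\in{\cal E}$ and $i\in e$, with $p_i(\{i\})=c_i$. It is \emph{budget-balanced} if $\sum_{i\in e}p_i(e)=c(e)$ for all $e$. Writing $p_i({\cal M})$ for the payment of $i$ for her ride in ${\cal M}$, we then have $c({\cal M})=\sum_{i\in{\cal N}}p_i({\cal M})$.

The four mechanisms of \cite{CSZ} are budget-balanced. In a pair $\{i,j\}$, they charge $i$ as follows.
\begin{enumerate}
\item ({\bf Equal}): $p^{\rm eq}_i=c_{i,j}/2$.
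\item ({\bf Egalitarian}): $p^{\rm ega}_i=(c_{i,j}+c_i-c_j)/2$.
\item ({\bf Proportional}): $p^{\rm pp}_i=c_i\,c_{i,j}/(c_i+c_j)$, where $c_i+c_j>0$.
\item ({\bf Segment-based}): Here the cost of a ride is the sum of the costs of its segments. The payment $p^{\rm sb}_i$ is the full cost of the segments that $i$ travels alone, plus half the cost of those she travels with $j$.
\end{enumerate}

\subsection{Stable Ride-Sharing Assignment}

\begin{definition}({\bf Stable Assignment})
A ride $e\in{\cal E}$ \emph{blocks} a feasible assignment $\hat{\cal M}$ if $p_i(e)<p_i(\hat{\cal M})$ for every $i\in e$. The assignment is \emph{stable} if no ride blocks it. Its \emph{social optimality ratio} is $c(\hat{\cal M})/c({\cal M}^\ast)$.
\end{definition}

As in \cite{CSZ}, a commuter is free to ride alone. The condition that $\{i\}$ does not block says that $p_i(\hat{\cal M})\le c_i$.

\section{Bounds on Social Optimality Ratio}\label{sec:bound}

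The following statement contains Theorems~1--4 of \cite{CSZ}.

\medskip

\begin{theorem}\label{thm:main}
The equal, egalitarian, proportional and segment-based mechanisms have the half-fare property
\begin{equation}\label{eq:half}
p_i(e)\ge c_i/2\qquad\text{for all } e\in{\cal E},\ i\in e.
\end{equation}
Under any budget-balanced mechanism with this property, every stable assignment $\hat{\cal M}$ satisfies $c(\hat{\cal M})\le\frac32\,c({\cal M}^\ast)$.
\end{theorem}

\begin{IEEEproof}
A commuter riding alone pays $c_i$. In a pair, (\ref{eq:mono}) for $i$ and $j$ gives
\begin{align*}
2p^{\rm eq}_i&=c_{i,j}\ge c_i, &
2p^{\rm ega}_i&=c_i+(c_{i,j}-c_j)\ge c_i,\\
2p^{\rm sb}_i&\ge \ell_i\ge c_i, &
2p^{\rm pp}_i&=c_i\cdot\frac{2c_{i,j}}{c_i+c_j}\ge c_i.
\end{align*}
This proves (\ref{eq:half}).

Call $i$ a \emph{loser} if $p_i(\hat{\cal M})>p_i({\cal M}^\ast)$. Each ride $e\in{\cal M}^\ast$ carries at most one loser, since with two it would block $\hat{\cal M}$. By stability, (\ref{eq:half}) and (\ref{eq:mono}), a loser $i\in e$ loses
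\[
p_i(\hat{\cal M})-p_i({\cal M}^\ast)\le c_i-\frac{c_i}{2}\le\frac{c(e)}{2}.
\]
By budget balance, $c(\hat{\cal M})-c({\cal M}^\ast)$ is at most the total loss of the losers. Hence
\[
c(\hat{\cal M})-c({\cal M}^\ast)\le\sum_{e\in{\cal M}^\ast}\frac{c(e)}{2}=\frac{c({\cal M}^\ast)}{2}.
\]
\end{IEEEproof}

\medskip

{\bf Remark:} Property (\ref{eq:half}) concerns one ride at a time and is preserved by averaging. The bound therefore still holds if each pair is given its own mechanism among the four, or its own weighted average of them. Like the theorems of \cite{CSZ}, Theorem~\ref{thm:main} does not assert that a stable assignment exists.

\medskip

{\bf Example:} The standard three-edge path (see, e.g., \cite[Theorem~2]{ABH}) shows that $3/2$ is attained under all four mechanisms. Let the network be a single one-way road with cost $1$ and travel time $1$. Commuter $m\in\{1,2,3,4\}$ must traverse it within the window $[m,m+2]$. Exactly the pairs $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$ can share, and each mechanism charges both partners $1/2$. The assignment $\{\{1\},\{2,3\},\{4\}\}$ is stable: nobody pays more than $1$, and every pair contains commuter $2$ or $3$, who already pays $1/2$. It costs $3$, whereas $\{\{1,2\},\{3,4\}\}$ costs $2$.

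\medskip

{\bf Remark:} It matters that we count losers in the rides of ${\cal M}^\ast$. The proofs in \cite{CSZ} infer from stability that the members of a pair in $\hat{\cal M}\setminus{\cal M}^\ast$ pay no more than they do in ${\cal M}^\ast$. However, both can be losers.

To see this, place commuters $1,2,3,4$ at positions $0,2,3,5$ of a two-way street on which cost equals distance. Give each a one-way road of cost $10$ to a common destination, and let the time windows be unrestrictive. Then $c_i=10$, and $c_{i,j}$ is $10$ plus the distance between $i$ and $j$. The equal, egalitarian and proportional mechanisms coincide. The assignment $\{\{2,3\},\{1,4\}\}$ is stable, because $2$ and $3$ pay the least possible amount $5.5$, while $1$ and $4$ pay $7.5<10$. Yet $1$ and $4$ each pay only $6$ in the unique optimum $\{\{1,2\},\{3,4\}\}$.

\section{Conclusion}

For ride-sharing in pairs, the four mechanisms have the same tight bound of $3/2$, and the upper bound has a common cause: none of them reduces a commuter's fare by more than half. To obtain the same guarantee for another budget-balanced mechanism in this model, it is enough to check (\ref{eq:half}).

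\begin{thebibliography}{9}

\bibitem{CSZ}
S.~C.-K. Chau, S.~Shen, and Y.~Zhou, ``Decentralized ride-sharing and vehicle-pooling based on fair cost-sharing mechanisms,'' {\em IEEE Trans. Intell. Transp. Syst.}; arXiv:2007.08064, 2020.

\bibitem{CE}
C.-K. Chau and K.~Elbassioni, ``Quantifying inefficiency of fair cost-sharing mechanisms for sharing economy,'' {\em IEEE Trans. Control Netw. Syst.}, vol.~5, pp.~1809--1818, 2018. Numbering follows arXiv:1511.05270.

\bibitem{CEZ}
S.~C.-K. Chau, K.~Elbassioni, and Y.~Zhou, ``Approximately socially-optimal decentralized coalition formation with application to P2P energy sharing,'' arXiv:2009.08632, 2020.

\bibitem{CXBE}
S.~C.-K. Chau, J.~Xu, W.~Bow, and K.~Elbassioni, ``Peer-to-peer energy sharing: Effective cost-sharing mechanisms and social efficiency,'' in {\em Proc. ACM e-Energy}, pp.~215--225, 2019.

\bibitem{ADN}
E.~Anshelevich, S.~Das, and Y.~Naamad, ``Anarchy, stability, and utopia: Creating better matchings,'' in {\em Proc. SAGT}, pp.~159--170, 2009.

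\bibitem{ABH}
E.~Anshelevich, O.~Bhardwaj, and M.~Hoefer, ``Friendship, altruism, and reward sharing in stable matching and contribution games,'' arXiv:1204.5780, 2012.

\end{thebibliography}

\end{document}
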